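# Sharp dimension thresholds for deterministic integration of likelihood functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly the dimension $p$ may grow with the sample size $n$ if the normalizing constant of a posterior is to be approximated from a polynomial number $m$ of likelihood evaluations. When the curvature is of order $n$ and the partial derivatives are $O(n)$, the existing bounds for quasi-Monte Carlo integration give consistency for $p=o(\log n/\log\log n)$. Using only a fixed number of derivatives, we reach $p=n^\beta$. For $\beta<1/2$, a fixed grid gives any polynomial relative accuracy in deterministic polynomial time. For $\beta<2/3$, a deterministic adaptive grid gives relative error $O(nm^{-s})$ for large polynomial budgets, where $s=\min(1-\beta,2-3\beta)/(2\beta)$. Both thresholds are sharp: every non-adaptive rule fails for $\beta>1/2$, and every deterministic rule fails for $\beta>2/3$. Between the thresholds we find the exact order of the minimax error when the partial derivatives are bounded in mean square.

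## 1. Introduction

Given a log-likelihood $L_n$ and a prior density $\pi$ on $\Theta\subset\mathbb R^p$, the normalizing constant
$$Z_n=\int_\Theta \exp\{l_n(\theta)\}\,d\theta,\qquad l_n=L_n+\log\pi,$$
must usually be approximated from the values of $l_n$ at $m$ grid points. The quality of an approximation $\hat Z_n$ is measured by its relative error $RE(n,m,p)=|\hat Z_n/Z_n-1|$.

Tang (2025) bounds this error for Monte Carlo (MC) and quasi-Monte Carlo (QMC) averages over a shrinking cube around the mode. He assumes that the eigenvalues of $-\nabla^2l_n$ are of order $n$ and that each partial derivative of $l_n$ is $O(n)$. The QMC bound is $O\{\log(m)^p\log(n)^{p/2}/m\}$ for fixed $p$, with further superexponential factors when $p$ grows. A revised version of that paper shows that a polynomial budget gives consistency for $p=o(\log n/\log\log n)$, and that QMC outperforms MC in this range. For MC on a ball it allows $p=o(\log n)$.

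We ask how far the dimension can be pushed under these conditions when the grid, and the way its values are combined, may be chosen freely. For $p=n^\beta$ and polynomial $m$, the answer is as follows.

| Type of rule | Any polynomial accuracy | No consistent rule |
|---|---|---|
| Non-adaptive grid, deterministic or random | $\beta<1/2$ (Theorem 1) | $\beta>1/2$ (Theorem 3) |
| Adaptive grid, deterministic | $\beta<2/3$ (Theorem 2) | $\beta>2/3$ (Theorem 4) |

For $1/2\le\beta<2/3$, the error bound of Theorem 2 is also optimal up to a constant factor under our assumptions (Theorem 5). Our rules are nonlinear, in that they approximate $l_n$ and then integrate the approximation. The rule of Theorem 1 runs in polynomial time. For the rule of Theorem 2 we bound only the number of likelihood evaluations.

The closest results in polynomial dimension concern Laplace's method. Tang and Reid (2025) obtain relative error $O(p^4/n)$, or $O(p^3/n)$ with more structure, under eigenvalue bounds on slices of the third and fourth derivatives. Katsevich and Katsevich (2026) expand $\log Z_n$ with remainder $O(p^{L+1}/n^L)$ for any $L$. This covers every $\beta<1$, but it requires the derivative tensors to be $O(n)$ in operator norm. Bounds on partial derivatives allow the $j$th tensor to have operator norm $np^{j/2}$. Theorem 3 shows that in this larger class no formula in the derivatives at the mode can work for $\beta>1/2$. In fixed dimension, Laplace-based QMC and quadrature are analyzed by Schillings, Sprungk and Wacker (2020) and by Bilodeau, Stringer and Tang (2024).

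Section 2 collects the tools we use. Section 3 contains the assumptions, the upper bounds and an example, and Section 4 contains the lower bounds. Section 5 lists what remains open. Appendices A and B prove the technical lemmas for fixed and adaptive grids respectively.

## 2. Background

As in Tang (2025), a rule is given the posterior mode $\hat\theta_n$ and may use the constants in the assumptions. Arithmetic is exact. A rule is *non-adaptive* if its grid, which may be random, depends on $l_n$ only through the mode and the Hessian there. Truncated MC and QMC and Laplace-based importance sampling are of this type. An *adaptive* rule may choose each point after seeing the earlier values.

We write $|x|$ for the Euclidean norm. For a tensor $T$, we write $\|T\|$ for the root of the sum of its squared entries, and $\|T\|_{op}$ for its largest value on unit vectors. The $L^q$ norm of $\|F\|$ is denoted by $\|F\|_q$.

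Let $X$ have density proportional to $e^{-U}$ on $\mathbb R^p$ or on a ball centered at $0$, with $\nabla^2U\succeq\lambda I$. Then (Brascamp and Lieb, 1976; Bakry, Gentil and Ledoux, 2014)
$$\operatorname{Var}f(X)\le\lambda^{-1}E|\nabla f(X)|^2,\qquad P(|X|\ge E|X|+t)\le e^{-\lambda t^2/2}.\tag{1}$$
The divergence theorem gives $E\langle X,\nabla U(X)\rangle\le p$, with equality on $\mathbb R^p$. Hence
$$\lambda E|X|^2\le p+|\nabla U(0)|\,E|X|.\tag{2}$$
For $\lambda=1$ and tensor-valued $F$ we have
$$\|F-EF\|_2\le\|\nabla F\|_2,\qquad\|F-EF\|_4\le3\|\nabla F\|_4.\tag{3}$$
The first bound is (1) summed over the entries. For the second, put $G=\|F-EF\|$ and $L=\|\nabla F\|_4$. Applying (1) to $G^2$ gives $EG^4\le L^4+4L^2(EG^4)^{1/2}$, so $(EG^4)^{1/2}\le(2+\sqrt5)L^2$.

Finally, let $Q$ be a polynomial of degree at most $k$, and let $B$ be a ball of radius $R$. Repeated use of the inequality of Kellogg (1928) gives
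$$\sup_B\|\nabla^jQ\|_{op}\le(k^2/R)^j\sup_B|Q|.\tag{4}$$

## 3. Main results

### 3.1 Assumptions

Let $t_n\to\infty$ with $t_n\le\log(n)^2$, and put $\gamma_n^2=pt_n/(\eta_1n)$. Let $B_{\hat\theta_n}(\gamma_n)\subset\Theta$ be the closed Euclidean ball of radius $\gamma_n$ around the mode. In applications the assumptions below hold with probability tending to one. Our bounds hold for every data set satisfying them, once $n$ is large. Constants $c,C>0$ may change from line to line, and never depend on $n$, $p$ or the data.

**Assumption 1.** The posterior mass outside $B_{\hat\theta_n}(\gamma_n)$ is at most $\tau_n$.

**Assumption 2.** On this ball, $\eta_1nI\preceq-\nabla^2l_n\preceq\eta_2nI$ for constants $0<\eta_1\le\eta_2$.

**Assumption 3.** On this ball, $l_n$ is $r$ times continuously differentiable, and $\|\nabla^jl_n\|\le Dnp^{j/2}$ for $3\le j\le r$. Here $r$ and $D$ are constants.

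**Remark 3.1.** Assumption 3 bounds the root mean square of the $p^j$ partial derivatives of order $j$ by $Dn$. We say that it holds *entrywise* if each of them is at most $Dn$ in absolute value. The first version of Tang (2025) imposes the entrywise bound on $l_n$ for all orders up to $p$. This implies Assumption 3 once $p\ge r$, and so for every $r$ when $p\to\infty$.

The tail condition in Tang (2025) is the case $\Delta_n=n^\epsilon$ of the following routine lemma.

**Lemma 1.** *Suppose the Hessian bounds of Assumption 2 hold on $B_{\hat\theta_n}(\delta)\subset\Theta$ for some $\delta\ge\gamma_n$, and that $L_n(\theta)-L_n(\hat\theta_n)\le-\Delta_n$ outside this ball. Then Assumption 1 holds with*
$$\tau_n=e^{-pt_n/8}+2\pi(\hat\theta_n)^{-1}(\eta_2n)^{p/2}e^{-\Delta_n}.$$

*Proof.* Condition the posterior on the larger ball, and apply (1) and (2) to $\sqrt{\eta_1n}(\theta-\hat\theta_n)$. For $t_n\ge4$ this gives the first term. The integral outside the larger ball is at most $\exp\{L_n(\hat\theta_n)-\Delta_n\}$. The upper Hessian bound gives $Z_n\ge\frac12(\eta_2n)^{-p/2}\exp\{l_n(\hat\theta_n)\}$. The ratio of these two bounds is the second term. ∎

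Thus $\tau_n$ is smaller than every power of $n^{-1}$ if $pt_n/\log n\to\infty$ and $p\log n+|\log\pi(\hat\theta_n)|=o(\Delta_n)$.

We work in local coordinates. Put $R=\sqrt{pt_n}$, $B=\{x:|x|\le R\}$, and
$$V(x)=l_n(\hat\theta_n)-l_n\{\hat\theta_n+(\eta_1n)^{-1/2}x\}.$$
The rates are expressed through
$$\sigma=(p/n)^{1/2},\qquad\rho=\sigma p^{1/4},\qquad\omega=\max(\sigma,\rho^2).$$
Let $D'=D\max_{3\le j\le r}\eta_1^{-j/2}$. Then $V$ lies in the convex class $\mathcal C$ of all $W\in C^r(B)$ such that
$$W(0)=0,\quad\nabla W(0)=0,\quad I\preceq\nabla^2W\preceq(\eta_2/\eta_1)I,\quad\|\nabla^jW\|\le D'n\sigma^j\quad(3\le j\le r).$$
This class also contains $V_0(x)=|x|^2/2$.

Write $J(W)=\int_Be^{-W}$. Let $\mu_W$ be the law with density $e^{-W}/J(W)$ on $B$, with expectation $E_W$ and mean $\bar x_W$. For $W\in\mathcal C$, inequality (3) holds under $\mu_W$, and $E_W|X|^2\le p$ by (2). Along a segment $U_t=U+tf$ in $\mathcal C$, differentiation and (1) give
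$$\frac d{dt}\log J(U_t)=-E_{U_t}f,\qquad\Big|\frac d{dt}\bar x_{U_t}\Big|=|\operatorname{Cov}_{U_t}(X,f)|\le(\operatorname{Var}_{U_t}f)^{1/2}.\tag{5}$$

From an approximation $\hat J$ of $J(V)$ we form $\hat Z_n=(\eta_1n)^{-p/2}e^{l_n(\hat\theta_n)}\hat J$, which satisfies
$$RE(n,m,p)\le|\hat J/J(V)-1|+\tau_n.\tag{6}$$

Both of our rules use the simplex grid
$$G_k=\{h_k\alpha:\alpha\in\mathbb N_0^p,\ \alpha_1+\dots+\alpha_p\le k\},\qquad h_k^{-1}=\tbinom{p+k}kR^k.$$
It has $\binom{p+k}k$ points, and $z+G_k\subset B$ whenever $|z|\le\sqrt p$.

### 3.2 Fixed grids

**Theorem 1 (Fixed grid).** *Let $p\le n^\beta$ with $0<\beta<1/2$, and let the integer $k$ satisfy $(k+1)(1-2\beta)>2$. Under Assumptions 1–3 with $r=k+1$, the $m=\binom{p+k}k$ values of $V$ on $G_k$ determine an approximation with*
$$RE(n,m,p)\le Cn\left(\frac{p^2t_n}n\right)^{(k+1)/2}+\tau_n.$$
*If $pt_n/\log n\to\infty$, such an approximation can be computed deterministically in $n^{O(1)}$ arithmetic operations.*

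*Proof.* Let $P$ be the polynomial of degree at most $k$ interpolating $V$ on $G_k$. Let $T$ be the Taylor polynomial of $V$ of degree $k$ at $0$. Lemma 3 and (4) give $\|\nabla^j(P-T)\|\le Cp^{j/2}R^{-j}n\sigma^{k+1}\le Cn\sigma^{k+1}$ on $B$. Adding the Taylor remainder, we get
$$\sup_B\|\nabla^j(P-V)\|\le Cn\sigma^{k+1}R^{k+1-j},\qquad0\le j\le k.\tag{7}$$
The condition on $k$ gives $n(\sigma R)^{k+1}\to0$. Taking $\hat J=J(P)$, the error bound follows from (6) and the case $j=0$ of (7).

The right side of (7) tends to zero, and it is at most $Cn\sigma^j$ because $\sigma R\le1$. Hence $P$ satisfies the conditions of Lemma 4. That lemma computes $J(P)$ in polynomial time with relative error $O(n^{-k})$, which is within the stated bound. ∎

Integrating a Taylor approximation is a standard device in high dimensions (Hinrichs et al., 2014; Vybíral, 2014). The main work in Theorem 1 is the deterministic computation of $J(P)$ in Lemma 4, since the posterior need not be close to a Gaussian.

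Suppose that $p\to\infty$ with $p=n^{o(1)}$, which includes the growing dimensions covered by Tang (2025). Then Theorem 1 gives integration error $O(n^{-a})$, for any $a$, from $n^{o(1)}$ points. The QMC bound needs at least $n^a$ points for this accuracy.

### 3.3 Adaptive grids

When $p\gg\sqrt n$, a Taylor polynomial need not be accurate uniformly on $B$. It is still accurate on average, provided it is centered near the posterior *mean*. A typical point is at distance $\sqrt p$ from the mean, but the next lemma shows that each order of the expansion costs only a factor $p^{1/4}$. This is the origin of $\rho$, and hence of the exponent $2/3$. The proof is a variant of the iterated Poincaré argument used, for example, by Götze and Sambale (2018).

**Lemma 2.** *Let $W\in\mathcal C$, and let $z\in B$ satisfy $|z-\bar x_W|\le p^{1/4}$. Let $F\in C^{d+2}(B)$ be tensor-valued, with $\nabla^jF(z)=0$ for $0\le j\le d$. Then, under $\mu_W$,*
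$$\|F\|_4\le5^{d+1}\max_{j\in\{d+1,d+2\}}p^{j/4}\sup_B\|\nabla^jF\|.$$

*Proof.* Let $X\sim\mu_W$, $X_t=z+t(X-z)$, and $N_j=\sup_{0\le t\le1}\|\nabla^jF(X_t)\|_4$. Fix $j\le d$ and write $H_t=\nabla^{j+1}F(X_t)$. Since $X-\bar x_W$ is centered,
$$\frac d{dt}E\nabla^jF(X_t)=(EH_t)[\bar x_W-z]+E\{(H_t-EH_t)[X-\bar x_W]\}.$$
The first term has norm at most $p^{1/4}N_{j+1}$. The second has norm at most $\sqrt pN_{j+2}$, by Cauchy–Schwarz and (3). As $\nabla^jF(X_0)=0$, their sum also bounds $\|E\nabla^jF(X_t)\|$.

By (3), the centered part of $\nabla^jF(X_t)$ has $L^4$ norm at most $3N_{j+1}$. Therefore
$$N_j\le(3+p^{1/4})N_{j+1}+\sqrt pN_{j+2}.$$
The numbers $a_j=p^{j/4}N_j$ thus satisfy $a_j\le4a_{j+1}+a_{j+2}$. Iterating from $j=d$ down to $j=0$ proves the claim. ∎

**Theorem 2 (Adaptive grid).** *Let $p\le n^\beta$ with $0<\beta<2/3$, and let the integer $k$ satisfy $(k+1)(2-3\beta)\ge6$. Under Assumptions 1–3 with $r=2k+3$, there is a deterministic adaptive rule using $m\le Cp^k$ evaluations for which*
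$$RE(n,m,p)\le Cn\max\left\{\sqrt{\frac pn},\ \frac{p^{3/2}}n\right\}^{k+1}+\tau_n.$$

*Proof.* The condition on $k$ implies $k\ge3$ and $\rho^{2k+2}\le n^{-3}$. In particular, $n\rho^k\le n^{-1/8}$.

*Step 1: locating the mean.* Put $V_s=V_0+s(V-V_0)\in\mathcal C$ for $0\le s\le1$. Since $|\nabla(V-V_0)(x)|\le(\eta_2/\eta_1)|x|$, (1) and (5) show that the mean of $\mu_{V_s}$ moves at speed at most $(\eta_2/\eta_1)\sqrt p$.

Let $N=\lceil4(\eta_2/\eta_1)p^{1/4}\rceil$ and $z_0=0$. Set $d_i=k-1$ for $i<N$, and $d_N=k$. For $i=1,\dots,N$, do the following.

1. Evaluate $V$, and hence $V_{i/N}$, on $z_{i-1}+G_{d_i}$.
2. Select, as a function of these values, some $W_i\in\mathcal C$ that agrees with $V_{i/N}$ at these points. One exists because $V_{i/N}\in\mathcal C$.
3. Put $z_i=\bar x_{W_i}$, so that $|z_i|\le\sqrt p$.

We claim that $|z_i-\bar x_{V_{i/N}}|\le1/4$ for all $i$. This is clear for $i=0$. If it holds for $i-1$, the choice of $N$ gives $|z_{i-1}-\bar x_{V_{i/N}}|\le p^{1/4}/2$, and Lemma 5 then gives it for $i$.

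This step uses $O(Np^{k-1}+p^k)=O(p^k)$ evaluations. Put $W=W_N$ and $f=V-W$. At the last stage, Lemma 5 also gives
$$E_Wf^4+E_Vf^4\le Cn^4\rho^{4k+4}\le Cn\rho^{2k+2},\qquad|\log J(W)-\log J(V)|\le1/4.\tag{8}$$

*Step 2: approximating the residual.* The rule knows $W$, so each value of $f$ costs one evaluation. For $0\le i\le k$, apply Lemma 6 to $F=\nabla^if$, with $\ell=k-i$ and $M=2D'n\sigma^i$. This uses derivatives of $f$ of orders between $k+2$ and $2k+3$, and it gives
$$\|E_W\nabla^if-\Lambda_{k-i}\nabla^if\|\le Cn\sigma^i\omega^{k-i+1}\le Cn\omega^{k+1}.$$

By the same lemma, each of the $p^i$ entries of $\Lambda_{k-i}\nabla^if$ is a known linear combination of $O(p^{k-i})$ directional derivatives of $f$ at $\bar x_W$. These have order at most $2k$. Replace each by a mixed forward difference, which uses at most $2^{2k}$ values.

For given $n$ and $p$, the coefficients of these combinations and the derivatives of $f$ up to order $2k+1$ are bounded uniformly over $\mathcal C$. The step length can therefore be fixed in advance so that the added error is at most $n\omega^{k+1}$. With $O(p^k)$ evaluations we obtain symmetric tensors $y_0,\dots,y_k$ such that $\|y_i-E_W\nabla^if\|\le Cn\omega^{k+1}$.

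Let $\hat f$ be the polynomial of degree at most $k$ with $E_W\nabla^i\hat f=y_i$ for $0\le i\le k$. These equations are triangular in its coefficients, so $\hat f$ exists and is unique. Applying the first inequality in (3) a total of $k+1$ times,
$$E_W(f-\hat f)^2\le\sum_{i=0}^k\|E_W\nabla^if-y_i\|^2+E_W\|\nabla^{k+1}f\|^2\le C(n\omega^{k+1})^2.\tag{9}$$

*Step 3: the approximation.* Write $[y]=\max\{-1,\min(y,1)\}$ and set $\hat J=\int_B\exp(-W-[\hat f])$. The map $y\mapsto e^{-[y]}$ is $e$-Lipschitz. Moreover, $|e^{-W-[f]}-e^{-V}|$ vanishes where $|f|\le1$, is at most $e^{-W}$ where $f>1$, and is at most $e^{-V}$ where $f<-1$. Hence
$$|\hat J-J(V)|\le eJ(W)E_W|f-\hat f|+J(W)E_Wf^4+J(V)E_Vf^4.$$
The result follows from (6), (8) and (9). ∎

**Remark 3.2.** Selecting a member of the class that fits the observed values is the interpolatory principle of Traub, Wasilkowski and Woźniakowski (1988). The selection, and the integrals of known functions in the proof, require no likelihood evaluations. We do not claim that they take polynomial time.

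The bound can be restated in terms of the budget.

**Corollary 1.** *Let $p\le n^\beta$ with $0<\beta<2/3$, and let $m=\lceil n^b\rceil$ for a constant $b\ge6\beta/(2-3\beta)$. Under Assumptions 1–3 with $r=2\lceil b/\beta\rceil+1$, a deterministic rule using at most $m$ evaluations satisfies*
$$RE(n,m,p)\le Cn\,m^{-s(\beta)}+\tau_n,\qquad s(\beta)=\frac{\min(1-\beta,\ 2-3\beta)}{2\beta}.$$

*Proof.* Take $k=\lceil b/\beta\rceil-1$, so that $\beta k<b\le\beta(k+1)$. Then $Cp^k\le m$ for large $n$, and $\omega^{k+1}\le n^{-\beta s(\beta)(k+1)}\le n^{-bs(\beta)}$. ∎

The exponent $s(\beta)$ exceeds the QMC exponent $1$ for $\beta<1/3$. It exceeds the MC exponent $1/2$ for $\beta<1/2$.

### 3.4 An example

Consider logistic regression with a standard normal prior and a true parameter satisfying $|\theta_0|\le M$. Let the covariate vectors $v_1,\dots,v_n$ have independent uniform $\pm1$ entries, and let $p\le n^\beta$ with $\beta<1$. Every derivative of $\log(1+e^y)$ is bounded, so Assumption 3 holds entrywise for every $r$.

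For Assumption 2, let $|u|=1$ and $|\theta|\le M+2$. The Paley–Zygmund and Chebyshev inequalities give
$$P\{|v_1^\top u|\ge1/2,\ |v_1^\top\theta|\le4(M+2)\}\ge1/8.$$
These events form a class of VC dimension $O(p)$. With probability tending to one, each of them therefore holds for at least $n/16$ observations, which gives the lower Hessian bound on $\{|\theta|\le M+2\}$. The upper bound follows because $\|\sum_iv_iv_i^\top\|_{op}\le2n$ with probability tending to one.

Since $|\nabla l_n(\theta_0)|=O_P(\sqrt{np})$, the mode is within $o_P(1)$ of $\theta_0$. By concavity of $L_n$, Lemma 1 applies with $\delta=1$ and $\Delta_n=cn$, and gives $\tau_n\le e^{-pt_n/8}+e^{-cn}$. Theorems 1 and 2 therefore apply.

Operator norm bounds of order $n$ can fail in this model. For even $j$, the $j$th derivative at $\theta=0$ in the direction $v_1/\sqrt p$ has absolute value at least $c_jp^{j/2}$. For $p=\lfloor n^\beta\rfloor$, this is of larger order than $n$ once $j>2/\beta$.

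## 4. Lower bounds

Throughout this section $p=\lfloor n^\beta\rfloor$ and $S^2=2p\log n$. Fix any $r\ge3$. Let $\mathcal F_r$ consist of the functions $l_n(\theta)=-U(\sqrt n\theta)$ on $\mathbb R^p$, where $U$ is smooth and

- $U(0)=0$, $\nabla U(0)=0$, and $I/2\preceq\nabla^2U\preceq2I$ everywhere;
- $\|\nabla^jU(x)\|\le n\sigma^j$ for $|x|\le S$ and $3\le j\le r$.

By (1) and (2), these functions satisfy Assumptions 1–3 with $\eta_1=1/2$, $\eta_2=2$, $D=1$, $t_n=\log n$ and $\tau_n=n^{-p/8}$. Let $\mathcal F_r^\infty\subset\mathcal F_r$ be the subclass on which Assumption 3 holds entrywise. This means that each partial derivative of $U$ of order $3\le j\le r$ is at most $n^{1-j/2}$ in absolute value for $|x|\le S$.

Each proof constructs two functions $U_0$ and $U_1$ that the rule cannot tell apart, as in Hinrichs et al. (2014). We write $Z^{(0)}$ and $Z^{(1)}$ for their normalizing constants.

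Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put $\xi(x)=\chi(|x|^2/S^2)$, so that $|\nabla\xi|\le C/S$ and $\|\nabla^2\xi\|_{op}\le C/S^2$. We set $|\log(\hat Z_n/Z_n)|=\infty$ when $\hat Z_n\le0$.

**Theorem 3 (Non-adaptive rules).** *Let $1/2<\beta<1$. There is $c>0$ such that, for large $n$, every non-adaptive rule with $m\le\exp\{cp/\log(n)^2\}$ satisfies*
$$P\{|\log(\hat Z_n/Z_n)|\ge cp/\log n\}\ge1/3$$
*for some member of $\mathcal F_r^\infty$. This remains true if the rule observes all derivatives at its grid points and at the mode.*

*Proof.* We move the mean in a direction that the grid does not explore, and then alter the function there. For $u\in\{\pm p^{-1/2}\}^p$ and a small constant $a>0$, put $b=ap/(12S)$ and
$$w(x)=S^{-1}\langle u,x\rangle|x|^2\xi(x),\qquad g(x)=b^2\{1-\chi(\langle u,x\rangle/b)\}\xi(x).$$
Let $U_0=V_0-aw$ and $U_1=U_0-ag$. For every $u$, both have mode $0$ and Hessian $I$ there.

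The Hessians of $w$ and $g$ have operator norm at most $C$, so the curvature condition holds for small $a$. On $|x|\le S$, the function $w$ is cubic, and its third partial derivatives are at most $6/(S\sqrt p)=o(n^{-1/2})$. On the same set, the partial derivatives of $g$ of order $j$ are at most $Cb^2(b\sqrt p)^{-j}$. This is $o(n^{1-j/2})$, because $b^2\le n$ and $b\sqrt p\asymp p/\sqrt{\log n}\gg\sqrt n$. Both functions therefore define members of $\mathcal F_r^\infty$.

Let $X$ have density proportional to $e^{-U_0}$. From $E\langle X,\nabla U_0\rangle=p$ we get $E|X|^2\ge p/2$. We have $\partial_uw\ge|x|^2/S$ on $|x|\le S$, and $|\partial_uw|\le C|x|^2/S$ everywhere. Since $E\partial_uU_0=0$, the tail bound in (1) gives
$$E\langle u,X\rangle=aE\partial_uw\ge\frac aS\left\{\frac p2-CE\big(|X|^21_{|X|>S}\big)\right\}\ge\frac{ap}{3S}=4b.$$
Also $\operatorname{Var}\langle u,X\rangle\le2$ and $b\to\infty$. Hence $g(X)=b^2$ with probability at least $1/2$, and
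$$Z^{(1)}/Z^{(0)}=Ee^{ag(X)}\ge\tfrac12e^{ab^2},\qquad b^2\asymp p/\log n.$$

The function $g$ vanishes near any $x$ with $|x|\ge2S$ or $\langle u,x\rangle\le b$. Draw $u$ uniformly; the law of the grid does not depend on it. For $|x|<2S$, Hoeffding's inequality gives
$$P(\langle u,x\rangle>b)\le\exp\{-b^2p/(8S^2)\},\qquad b^2p/S^2\asymp p/\log(n)^2.$$
By a union bound, there is a $u$ for which $g$ vanishes near the whole grid with probability at least $2/3$. On that event the rule returns the same value for $U_0$ and $U_1$. Its logarithmic error is then at least $\frac12\log(Z^{(1)}/Z^{(0)})$ for one of them, which proves the claim. ∎

**Theorem 4 (Deterministic rules).** *Let $2/3<\beta<1$. There is $c>0$ such that, for large $n$, every deterministic adaptive rule with $m\le\exp(cp^{3/4}/\sqrt n)$ satisfies*
$$|\log(\hat Z_n/Z_n)|\ge cn/p$$
*for some member of $\mathcal F_r^\infty$. This remains true if the rule observes all derivatives at its grid points and at the mode.*

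*Proof.* Let $q\in(p/2,p]$ be a power of two. Let $A$ be the Sylvester–Hadamard matrix of order $q$, padded with zeros to size $p\times p$. It is symmetric with entries in $[-1,1]$, and
$$\operatorname{tr}A=0,\qquad\operatorname{tr}A^2=q^2,\qquad\|A\|_{op}=\sqrt q.$$
Put $\Sigma=I+A/(4\sqrt q)$ and $U_0(x)=x^\top\Sigma^{-1}x/2$. The Hessian of $U_0$ has eigenvalues in $[4/5,4/3]$. Let $x_1,\dots,x_m$ be the points that the rule chooses for $U_0$.

We separate these points from the bulk of $N(0,\Sigma)$. Points of large $\ell^1$ norm are detected by a linear form, and the others by $x^\top Ax$. Let $\mathcal V$ be the list of the $2(m+p)$ vectors $\pm\operatorname{sign}(x_i)$ and $\pm Ae_j$, where $e_1,\dots,e_p$ is the standard basis. Put $\lambda=\log\{2(m+p)\}$ and $b=q^{3/4}/20$. For small $c$ and large $n$ we have $1\le\lambda\le b/\sqrt n$. Define
$$H(z)=\frac1\lambda\log\sum_{v\in\mathcal V}e^{\lambda\langle v,z\rangle},\qquad G(z)=\chi\{H(z)\}\{1-\chi(z^\top Az/16)\},\qquad g(x)=G(x/b).$$
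Here $H$ is the usual smooth maximum (see Chernozhukov, Chetverikov and Kato, 2013). It lies between $M(z)=\max_{v\in\mathcal V}\langle v,z\rangle$ and $M(z)+1$.

*Vanishing.* Let $z=x_i/b$. If $\sum_j|z_j|\ge4$, then $H(z)\ge4$. Otherwise $|z^\top Az|<16$. In both cases $G$ vanishes near $z$. It also vanishes near $0$.

*Smoothness.* A partial derivative of $H$ of order $j$ equals $\lambda^{j-1}$ times a joint cumulant of variables bounded by one. On the support of $\chi(H)$, all entries of $Az$ lie in $[-3,3]$. Every partial derivative of $z^\top Az$ of positive order is therefore at most $6$ in absolute value there.

By the chain and product rules, the partial derivatives of $g$ of order $j$ are at most $C_j(\lambda/b)^j\le C_jn^{-j/2}$. In particular, $\|\nabla^2g\|_{op}\le C_2p/n$. With $a=1/(4C_2)$, the function $U_1=U_0-(an/p)g$ thus defines a member of $\mathcal F_r^\infty$ for large $n$.

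*Separation.* For $X\sim N(0,\Sigma)$,
$$E(X^\top AX)=q^{3/2}/4=100b^2,\qquad\operatorname{Var}(X^\top AX)\le4q^2=o(b^4).$$
Since $\lambda\le p^{1/4}$ and $b^2/p\asymp\sqrt p$, we also have
$$P\{M(X/b)>1\}\le\exp\{\lambda-2b^2/(5p)\}\to0.$$
Hence $P\{g(X)=1\}\to1$, and $Z^{(1)}/Z^{(0)}\ge\frac12e^{an/p}$. The rule chooses the same points and returns the same value for $U_0$ and $U_1$, so the claim follows. ∎

The last bound adapts the classical argument in cubature theory that squares the polynomials vanishing on the grid (Stroud, 1971).

**Theorem 5 (Rate).** *Let $\beta$ and $k$ be as in Theorem 2. For large $n$, every deterministic adaptive rule with $m\le p^{k+1}/\{2(k+1)!\}$ satisfies*
$$RE(n,m,p)\ge cn(p^{3/2}/n)^{k+1}$$
*for some member of $\mathcal F_r$. This remains true if the rule also observes gradients.*

*Proof.* Put $d=k+1$, and let $x_1,\dots,x_m$ be the points chosen for $U_0=V_0$. Let $\Gamma$ be the orthogonal projection onto the symmetric tensors of order $d$ that are orthogonal to every $x_i^{\otimes d}$. Its rank is at least $\binom{p+d-1}d-m\ge p^d/(2\,d!)$. The polynomial
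$$f(x)=\langle x^{\otimes d},\Gamma x^{\otimes d}\rangle$$
vanishes at every $x_i$, as does its gradient, and $0\le f(x)\le|x|^{2d}$.

For $j\le2d$, the tensor $\nabla^jf$ is a sum of at most $(2d)^j$ terms. Each is obtained by leaving $j$ of the $2d$ slots of $\Gamma$ open and filling the others with $x$. With $j_1$ open slots on the left and $j_2$ on the right, such a term is a $p^{j_1}\times p^{j_2}$ matrix. Its operator norm is at most $|x|^{2d-j}$ and its rank is at most $p^{j/2}$. Hence
$$\|\nabla^jf\|_{op}\le C|x|^{2d-j},\qquad\|\nabla^jf\|\le Cp^{j/4}|x|^{2d-j}.$$

Put $g=n(\sqrt p/n)^df\xi$. On $|x|\le S$ we have
$$\|\nabla^jg\|\le Cn\sigma^j(\rho\sqrt{2\log n})^{2d-j}\le Cn\sigma^j\qquad(j\le2d),$$
and the higher derivatives vanish there. On all of $\mathbb R^p$ we have $\|\nabla^2g\|_{op}\le Cn\rho^{2d}\log(n)^d\to0$. So $U_1=V_0-ag$ defines a member of $\mathcal F_r$ for a small constant $a>0$.

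Let $X\sim N(0,I)$. If $T$ is symmetric with $\|T\|=1$, the Hermite component of degree $d$ of $\langle T,X^{\otimes d}\rangle$ has second moment $d!$. Summing over an orthonormal basis of the range of $\Gamma$ gives $Ef(X)\ge p^d/2$. By (1), the cutoff $\xi$ changes this by $o(p^d)$. Jensen's inequality then gives
$$\log(Z^{(1)}/Z^{(0)})\ge aEg(X)\ge an\rho^{2d}/4.$$
The rule returns the same value for both functions, which proves the claim. ∎

For $\beta\ge1/2$ we have $\omega\asymp p^{3/2}/n$, so Theorems 2 and 5 match.

**Corollary 2.** *Let $1/2\le\beta<2/3$, $(k+1)(2-3\beta)\ge6$ and $r\ge2k+3$. For $Cp^k\le m\le cp^{k+1}$,*
$$\inf_{\text{deterministic rules}}\ \sup_{\mathcal F_r}\ RE(n,m,p)\asymp n\left(\frac{p^{3/2}}n\right)^{k+1}.$$

These results show where the advantage of deterministic integration over the MC rate ends. Members of $\mathcal F_r$ give strongly log-concave posteriors with bounded condition number. The randomized annealing algorithm of Ge, Lee and Lu (2020), which uses values and gradients, therefore has error $p^{O(1)}m^{-1/2}$ on this class, up to logarithmic factors, for every $\beta$. Deterministic rules improve on this exponent of $m$ for $\beta<1/2$. They cannot attain it for $\beta>1/2$, and they are inconsistent for $\beta>2/3$.

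## 5. Discussion

Under bounds on the curvature and on a fixed number of partial derivatives, the dimension threshold is $n^{1/2}$ for non-adaptive rules and $n^{2/3}$ for deterministic rules. The following questions remain open.

- **Computation.** The running time in Theorem 1 is a polynomial of high degree, and we do not propose the algorithm for practical use. We do not know whether deterministic polynomial time is possible for $1/2\le\beta<2/3$.
- **Rates.** For $\beta<1/2$, our bounds place the best exponent of $m$ between $(1-\beta)/(2\beta)$ and $(2-3\beta)/(2\beta)$. Also, the two thresholds hold for both $\mathcal F_r$ and $\mathcal F_r^\infty$, but Theorem 5 is proved only for $\mathcal F_r$.
- **Derivatives of all orders.** Theorems 3 and 4 hold for every fixed $r$. They do not cover the smaller class in which one constant $D$ bounds the partial derivatives of all orders up to $p$, as in Tang (2025). Our upper bounds apply to that class, but its thresholds could be larger.

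## Appendix A: Technical lemmas for fixed grids

**Lemma 3.** *Let $k\ge1$, $f\in C^{k+1}(B)$ and $|z|\le\sqrt p$. Let $If$ be the polynomial of degree at most $k$ interpolating $f$ on $z+G_k$, and let $Tf$ be the Taylor polynomial of degree $k$ at $z$. Then*
$$\sup_B|If-Tf|\le C_k\sup_B\|\nabla^{k+1}f\|.$$

*Proof.* Write $h=h_k$ and $M=\sup_B\|\nabla^{k+1}f\|$. In terms of forward differences, Newton's formula reads
$$If(x)=\sum_{\alpha_1+\dots+\alpha_p\le k}\Delta_h^\alpha f(z)\prod_{i=1}^p\binom{(x_i-z_i)/h}{\alpha_i}.$$
Apply it to $f-Tf$, noting that $I(f-Tf)=If-Tf$. Each difference is at most $2^kM(kh)^{k+1}$ in absolute value, and each product is at most $(3R/h)^k$. The sum is thus at most $C_kMh\binom{p+k}kR^k=C_kM$. ∎

The next proof combines path sampling (Gelman and Meng, 1998), the Langevin algorithm, and projection onto polynomial chaos (Ghanem and Spanos, 1991). The main point is Step 3, which shows that a chaos of *bounded* degree suffices.

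**Lemma 4.** *Let $p\le n^\beta$ with $\beta<1/2$, and suppose $pt_n/\log n\to\infty$. Let $P$ be a polynomial of degree at most $k$, where $k\ge2$ is fixed, with $P(0)=0$ and $|\nabla P(0)|\le1$. Suppose that on $B$*
$$I/2\preceq\nabla^2P\preceq CI,\qquad\|\nabla^jP\|\le Cn\sigma^j\quad(j\ge3).$$
*For each fixed $a>0$, a deterministic algorithm computes $J(P)$ from the coefficients of $P$, with relative error $O(n^{-a})$, in $n^{O(1)}$ operations.*

*Proof.* Call a quantity *negligible* if it is smaller than every power of $n^{-1}$. By assumption, $e^{-cR^2}$ is negligible.

*Step 1: extension to $\mathbb R^p$.* Fix a smooth $\phi$ on $[0,\infty)$ that equals $1$ on $[0,3/4]$ and $0$ on $[1,\infty)$. Fix a smooth $\psi$ that vanishes on $[0,1/2]$, with $0\le\psi''\le1$ everywhere and $\psi''=1$ on $[2/3,\infty)$. Put
$$\tilde P(x)=\phi(|x|/R)P(x)+C_1R^2\psi(|x|/R).$$

Since $|P|\le CR^2$ on $B$, (4) gives $\|\nabla^jP\|_{op}\le CR^{2-j}$ there. The Hessian of $R^2\psi(|x|/R)$ is positive semidefinite, and it is at least $I/9$ for $|x|\ge3R/4$. For a large constant $C_1$ we therefore have, on all of $\mathbb R^p$,
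$$\nabla^2\tilde P\succeq I/2,\qquad\|\nabla^j\tilde P\|_{op}\le C_jR^{2-j}\quad(j\ge2).\tag{10}$$
Also $\tilde P=P$ on $|x|\le R/2$. By (1) and (2), the relative difference between $J(P)$ and $\int_{\mathbb R^p}e^{-\tilde P}$ is negligible.

Let $H=\tilde P-V_0$, and let $\nu_s$ have density proportional to $\exp(-V_0-sH)$ on $\mathbb R^p$. Then
$$\log\int e^{-\tilde P}=\log\int e^{-V_0}-\int_0^1E_{\nu_s}H\,ds.$$
The integrand has derivative $-\operatorname{Var}_{\nu_s}H=O(p)$, by (1) and (2). A Riemann sum with $\lceil pn^a\rceil$ nodes is thus accurate enough. It remains to compute $E_{\nu_s}H$ to within $O(n^{-a})$ for a given $s$.

*Step 2: the Langevin chain.* Put $U=V_0+sH$, $h=n^{-2a-4}$ and $N=\lceil n/h\rceil$. Let $\zeta_1,\dots,\zeta_N$ be independent standard Gaussian vectors, and define
$$X_0=0,\qquad X_{i+1}=X_i-h\nabla U(X_i)+\sqrt{2h}\,\zeta_{i+1}.$$
We use Theorem 1 of Dalalyan and Karagulyan (2019). It states that if $\lambda_0I\preceq\nabla^2U\preceq\lambda_1I$ and $h\le2/(\lambda_0+\lambda_1)$, then the Wasserstein distance satisfies
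$$\mathcal W_2(X_i,\nu_s)\le(1-\lambda_0h)^i\,\mathcal W_2(X_0,\nu_s)+1.65(\lambda_1/\lambda_0)\sqrt{hp}.$$
Hence $E|X_i|^2\le Cp$ for all $i$, and $\mathcal W_2(X_N,\nu_s)\le Cn^{-a-1}$.

*Step 3: derivatives of the chain.* Let $\mathrm D^jX_i$ be the $j$th derivative of $X_i$ with respect to $\zeta=(\zeta_1,\dots,\zeta_N)$, viewed as a $p\times(pN)^j$ matrix. At a given $\zeta$, let $u_j$ be the maximum over $i\le N$ of its matrix operator norm, and let $v_j=\max_{i\le N}\|\mathrm D^jX_i\|$. The constants below do not depend on $h$ or $N$.

The matrix $A_i=I-h\nabla^2U(X_i)$ has operator norm at most $1-h/2$. Since $X_i$ does not depend on $\zeta_{i+1}$,
$$\mathrm DX_{i+1}(\mathrm DX_{i+1})^\top=A_i\,\mathrm DX_i(\mathrm DX_i)^\top A_i+2hI.$$
By induction $u_1\le2$, and so $v_1\le2\sqrt p$. Gaussian concentration now shows that the event $\mathcal E=\{\max_i|X_i|\le R/4\}$ fails with negligible probability.

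For $j\ge2$, Faà di Bruno's formula gives
$$\mathrm D^jX_{i+1}=A_i\mathrm D^jX_i-h\sum\nabla^{b+1}U(X_i)[\,\cdot\,,\mathrm D^{j_1}X_i,\dots,\mathrm D^{j_b}X_i].\tag{11}$$
The sum runs over partitions of $\{1,\dots,j\}$ into $b\ge2$ blocks, of sizes $j_1,\dots,j_b$. Since $h\sum_{i\ge0}(1-h/2)^i=2$, either norm of $\mathrm D^jX_i$ is at most $C_j$ times the largest corresponding norm of a term in these sums.

Put $\lambda=n^{\beta-1/2}$, so that $p/\sqrt n\le\lambda\le1$. We claim that on $\mathcal E$,
$$u_j\le C_j\lambda^{(j-2)/4}\quad(j\ge1),\qquad v_j\le C_j\sqrt p\,\lambda^{j/4}\quad(j\ge2).\tag{12}$$
The bound on $u_1$ holds. Let $j\ge2$, and assume (12) for smaller orders. On $\mathcal E$,
$$\|\nabla^{b+1}U(X_i)\|\le Cn\sigma^{b+1}\le Cp^{(3-b)/2}\lambda^{b-1}.$$
In the norm $\|\cdot\|$, a term of (11) with $b$ blocks is therefore at most
$$Cp^{(3-b)/2}\lambda^{b-1}u_{j_1}\cdots u_{j_b}\le Cp^{(3-b)/2}\lambda^{j/4+b/2-1}\le Cp^{(3-b)/2}\lambda^{j/4}.$$
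This proves the bound on $v_j$. It also gives the required operator norm bound for the terms with $b\ge3$.

Now take $b=2$ and $j_1\ge j_2$. Contracting the term with a unit vector $y$ gives the matrix
$$(\mathrm D^{j_1}X_i)^\top\,\nabla^3U(X_i)[y]\;\mathrm D^{j_2}X_i.$$
By (10), its norm $\|\cdot\|$ is at most $Cv_{j_1}u_{j_2}/R$, and this bounds the operator norm of the term. Recall that $R\ge\sqrt p$. If $j=2$, the bound is $O(1)$. If $j\ge3$, then $j_1\ge2$ and the bound is at most $C\lambda^{j_1/4+(j_2-2)/4}=C\lambda^{(j-2)/4}$. This proves (12).

Off $\mathcal E$, (10) and (11) still give $v_j\le C_jp^{C_j}$.

Let $\Pi$ be the $L^2$ projection onto polynomials in $\zeta$ of degree at most $K$, where $K\ge1$. The Hermite expansion gives $\|F-\Pi F\|_2\le\|\mathrm D^{K+1}F\|_2$. For each fixed $K$ we conclude that
$$\max_{i\le N}\|X_i-\Pi X_i\|_2\le\varepsilon:=C_K\sqrt p\,\lambda^{(K+1)/4}.$$
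Fix $K$, depending only on $a$ and $\beta$, so large that $RN\varepsilon^{1/4}\to0$.

*Step 4: the algorithm.* Put $Q=V_0+s(P-V_0)$, and define polynomials in $\zeta$ by
$$Y_0=0,\qquad Y_{i+1}=\Pi\{Y_i-h\nabla Q(Y_i)\}+\sqrt{2h}\,\zeta_{i+1}.$$
The algorithm returns $E(P-V_0)(Y_N)$. All polynomials involved have degree at most $kK$ in $pN$ variables. Their products, projections and Gaussian expectations therefore take $n^{O(1)}$ operations.

Let $e_i=\|Y_i-\Pi X_i\|_2$, and suppose that $e_i\le\varepsilon^{1/4}$. For Gaussian polynomials $Y$ of degree $K$, hypercontractivity gives $\|Y\|_q\le(q-1)^{K/2}\|Y\|_2$ for $q\ge2$ (Janson, 1997). Hence $\|Y_i\|_q\le C_qR$, and
$$P(|Y_i|>R/2)\le P(\mathcal E^c)+P(|X_i-\Pi X_i|>1)+P(|Y_i-\Pi X_i|>1)\le C\varepsilon^2.$$
Here we used second moments for the middle term and eighth moments for the last.

The difference $P-\tilde P$ vanishes on $|x|\le R/2$. Everywhere, it and $R$ times its gradient are bounded by $CR^2(1+|x|/R)^k$. Cauchy–Schwarz therefore gives
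$$\|(\nabla Q-\nabla U)(Y_i)\|_2\le CR\varepsilon^{1/2},\qquad E|(P-\tilde P)(Y_i)|\le CR^2\varepsilon.$$
Both $\Pi$ and the map $x\mapsto x-h\nabla U(x)$ are contractions, so
$$e_{i+1}\le\|Y_i-X_i\|_2+CR\varepsilon^{1/2}\le e_i+C'R\varepsilon^{1/2}.$$
As $e_0=0$, induction gives $e_i\le C'RN\varepsilon^{1/2}\le\varepsilon^{1/4}$ for all $i\le N$.

It follows that $\mathcal W_2(Y_N,\nu_s)\le Cn^{-a-1}$. Since $|\nabla H(x)|\le C(1+|x|)$,
$$|E(P-V_0)(Y_N)-E_{\nu_s}H|\le CR^2\varepsilon+CR\,\mathcal W_2(Y_N,\nu_s)=O(n^{-a}).\qquad∎$$

## Appendix B: Technical lemmas for adaptive grids

In this appendix $p\le n^{2/3}$, so that $\sigma\le\rho\le1$ and $\omega\le1$.

**Lemma 5.** *Let $2\le d\le r-2$ with $n\rho^{d+1}\to0$. Suppose $U,W\in\mathcal C$ agree on $z+G_d$, where $|z|\le\sqrt p$ and $|z-\bar x_U|\le p^{1/4}/2$. For large $n$, we have $\|W-U\|_4\le Cn\rho^{d+1}$ under both $\mu_U$ and $\mu_W$. Moreover,*
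$$|\bar x_W-\bar x_U|\le1/4,\qquad|\log J(W)-\log J(U)|\le1/4.$$

*Proof.* Put $f=W-U$ and $U_t=U+tf\in\mathcal C$. Let $Tf$ be the Taylor polynomial of $f$ of degree $d$ at $z$. The interpolant of $f$ is zero, so Lemma 3 gives $\sup_B|Tf|\le Cn\sigma^{d+1}$.

Whenever $|z-\bar x_{U_t}|\le p^{1/4}$, Lemma 2 applies to $f-Tf$ under $\mu_{U_t}$. It gives
$$\|f\|_4\le Cn\sigma^{d+1}+Cn\max(\rho^{d+1},\rho^{d+2})\le Cn\rho^{d+1}\le1/4.$$
By (5), the mean moves at speed at most $1/4$ for as long as this condition holds. It starts within $p^{1/4}/2$ of $z$, so it cannot reach distance $p^{1/4}$ for $t\le1$. The displayed bound therefore holds on all of $[0,1]$. Integrating (5) completes the proof. ∎

Fix $W\in\mathcal C$ and let $\kappa_j$ be the $j$th cumulant tensor of $\mu_W$. Let $\mathcal P$ be a partition of $\{1,\dots,j\}$ with $|\mathcal P|$ blocks, none of them a singleton. We write $\kappa_{\mathcal P}$ for the tensor product that places $\kappa_{|A|}$ on each block $A$. Summing over such partitions, define
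$$\Lambda_\ell F=F(\bar x_W)+\sum_{j=2}^{2\ell}\frac1{j!}\sum_{\mathcal P:\ j-|\mathcal P|\le\ell}\nabla^jF(\bar x_W)[\kappa_{\mathcal P}].$$

**Lemma 6.** *Let $\ell\ge0$. Let $F$ be tensor-valued, with $\|\nabla^jF\|\le M\sigma^j$ on $B$ for $\ell+2\le j\le2\ell+3$. Then*
$$\|E_WF-\Lambda_\ell F\|\le C_\ell M\omega^{\ell+1}.$$
*Each entry of $\Lambda_\ell F$ is a linear combination of $O(p^\ell)$ derivatives of the corresponding entry of $F$ at $\bar x_W$. These derivatives have order at most $2\ell$ and are taken along unit vectors. The vectors and coefficients depend only on $W$, and the coefficients are $O(p^{\ell/2})$.*

*Proof.* We first show that
$$\|\kappa_{j+1}\|\le j!\sqrt p\qquad(j\ge1).\tag{13}$$
The argument uses Appell polynomials and is not new; see Anshelevich (2004) for the identities, and Balasubramanian and Kasiviswanathan (2026) for their use with Poincaré inequalities.

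Let $Y=X-\bar x_W$ have cumulant generating function $\mathcal K$, and put
$$A_j(y)=\nabla_t^j\exp\{\langle t,y\rangle-\mathcal K(t)\}\big|_{t=0}.$$
Then $A_0=1$ and $EA_j(Y)=0$ for $j\ge1$. For symmetric $T$ we have $\partial_i\langle T,A_j\rangle=j\langle T[e_i],A_{j-1}\rangle$. Induction with (1) gives $E\langle T,A_j(Y)\rangle^2\le(j!)^2\|T\|^2$.

Differentiating the identity $E[Y_i\exp\{\langle t,Y\rangle-\mathcal K(t)\}]=\partial_i\mathcal K(t)$ gives $\kappa_{j+1}[e_i]=E\{Y_iA_j(Y)\}$. Take $T=\kappa_{j+1}[e_i]$. Since $EY_i^2\le1$, Cauchy–Schwarz gives $\|T\|^2\le j!\|T\|$. Summing the squares over $i$ proves (13).

Now expand $F$ at $\bar x_W$ to degree $2\ell+1$. By Lemma 2, the expected remainder has norm at most $CM\rho^{2\ell+2}\le CM\omega^{\ell+1}$. In the expected Taylor polynomial, substitute the moment–cumulant formula $EY^{\otimes j}=\sum_{\mathcal P}\kappa_{\mathcal P}$.

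Write $b=|\mathcal P|$ and $s=j-b$. As there are no singletons, $b\le s$. The terms with $s\le\ell$ thus have $j\le2\ell$, and they make up $\Lambda_\ell F$. Each remaining term has $s\ge\ell+1$ and $j\ge\ell+2$. By (13), its norm is at most
$$CM\sigma^{s+b}p^{b/2}=CM\sigma^{s-b}\rho^{2b}\le CM\omega^s\le CM\omega^{\ell+1}.$$
The number of these terms depends only on $\ell$, which proves the error bound.

Finally,
$$\kappa_j=\sum_{i_1,\dots,i_{j-1}}e_{i_1}\otimes\dots\otimes e_{i_{j-1}}\otimes\kappa_j[e_{i_1},\dots,e_{i_{j-1}},\,\cdot\,]$$
is a sum of $p^{j-1}$ tensors of rank at most one. Hence $\kappa_{\mathcal P}$ is a sum of $p^s$ such tensors, each of norm at most $Cp^{b/2}$. The terms of $\Lambda_\ell F$ have $b\le s\le\ell$, which gives the remaining claims. ∎
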